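# The Randomized Rangefinder with Power Iteration: Backward Stability up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each matrix product in the randomized rangefinder with power iteration has a small backward error, but a different one. We ask whether one nearby matrix accounts for all of them: is the computed subspace the exact output for some $A+\Delta A$ and the same $n\times k$ test matrix $\Omega$? We show that it is, with no assumption on the singular values of $A$ and for any number $N=2q+1\ge3$ of products. If each step has backward error at most $\epsilon$ then $\|\Delta A\|_2=O(\tau^3(\tau+\log N)\epsilon)$. Here $\tau$, assumed finite, is the larger of $n^{1/2}$ and the tangent of the largest angle between $\operatorname{range}(\Omega)$ and a dominant $k$-dimensional right singular subspace of $A$. For Gaussian $\Omega$ and a fixed failure probability, $\tau=O((nk)^{1/2})$. For errors constrained only in norm, neither the logarithm nor a dependence on $\tau$ can be removed, and the forward error can be of order $N\epsilon$. The singular values of the approximation and of its residual nevertheless stay within $O(\tau^4\epsilon)$ of their exact arithmetic values for every $N$.

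**Key words.** randomized algorithms, low rank matrix approximation, subspace iteration, backward error, rounding error analysis, matrix $p$th root

**AMS subject classifications.** 65G50, 65F15, 65F55

## 1. Introduction

The randomized singular value decomposition (SVD) of $A\in\mathbb R^{m\times n}$ first finds a subspace that nearly contains the range of $A$ and then factorizes the projection of $A$ onto it [8]. The two stages are Algorithms 1.1 and 1.2. Throughout, $1\le k<n\le m$, $q\ge1$, and $N=2q+1$. We put $A_j=A$ for odd $j$ and $A_j=A^T$ for even $j$.

> **Algorithm 1.1.** Given $A$, a test matrix $\Omega\in\mathbb R^{n\times k}$, and $q$, compute $Q\in\mathbb R^{m\times k}$ with orthonormal columns.
> 1. $Q_0=\Omega$
> 2. For $j=1:N$, form $Y_j=A_jQ_{j-1}$ and its thin QR factorization $Y_j=Q_jR_j$.
> 3. $Q=Q_N$

> **Algorithm 1.2.** Given $A$ and $Q$, compute an SVD of $QQ^TA$.
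> 1. Form $B=Q^TA$ and its economy size SVD.
> 2. Multiply the left singular vectors by $Q$.

In exact arithmetic $Q$ spans the range of $(AA^T)^qA\Omega$ whenever that matrix has rank $k$. In floating-point arithmetic step $j$ is exact for a matrix $A_j+E_j$, and the $N$ perturbations are unrelated. Our goal is to decide whether they can be replaced by a single perturbation of $A$, with $\Omega$ unchanged, and at what cost.

The question is prompted by the analysis of Connolly, Higham, and Pranesh [5], which has been used to select precisions in CUR decompositions [16]. Their Theorem 2.5 bounds the computed approximation error by the exact one plus a term independent of $q$. Its derivation rests on a $q$-independent bound [5, eq. (2.25)] for the forward error $\|(QQ^T-\widetilde Q\widetilde Q^T)A\|_F$, where $\widetilde Q$ spans the computed subspace. That bound takes account only of the last step.

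We find that three measures of error behave differently when all the steps are counted. For errors constrained only in norm, and with the dimensions and the quality $\tau$ of the test matrix fixed, the forward error can grow linearly in $N$. The worst-case backward error grows like $\log N$. The change in the approximation error is bounded independently of $N$. Thus a bound of the form stated in [5] holds, with a larger constant that depends on $\Omega$, although the forward error bound used to derive it does not hold in this error model.

Earlier analyses of perturbed subspace iteration concern convergence and attainable accuracy. Stewart [15] studies the asymptotics of perturbed powers. Hardt and Price [9] and Horning and Nakatsukasa [11] bound the angle to an invariant subspace in the presence of a gap. For positive semidefinite matrices, Balcan et al. [1, Thm. 2.3] need no gap, but require noise proportional to the square of the relative accuracy sought. Our bounds are linear in the noise, at the price of a stronger dependence on the dimensions. Carson and Daužickaitė [3] analyze the single-pass Nyström method.

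Backward error results of the kind we seek are known for Krylov methods. For inexact Arnoldi the perturbations act on orthogonal vectors, so they can be merged into one matrix [14]. This device fails for Algorithm 1.1, whose successive subspaces may almost coincide. For the Lanczos method, Greenbaum [7] enlarges the matrix, and Chen and Trogdon [4] perturb the starting vector under a regularity assumption on the spectrum. We are not aware of such a result for subspace iteration.

In section 2 we prove the backward error bound (Theorem 2.8) and the bound for the singular values (Theorem 2.9), and specialize them to Gaussian $\Omega$. Section 3 gives the lower bounds, and section 4 contains concluding remarks.

## 2. Backward error analysis

We write $\|\cdot\|$ for the 2-norm, $[X;Y]$ for $X$ stacked above $Y$, and $\mathcal G(T)=\operatorname{range}([I;T])$. The letter $c$ denotes an absolute constant that may change between occurrences. We use the standard model of floating-point arithmetic [10, sect. 2.2], with unit roundoff $u$ and $\widetilde\gamma_n=cnu/(1-cnu)$.

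For $\epsilon>0$, an *$\epsilon$-run* is a sequence of $k$-dimensional subspaces $\mathcal S_0=\operatorname{range}(\Omega),\mathcal S_1,\dots,\mathcal S_N$ such that
$$
(A_j+E_j)\mathcal S_{j-1}\subseteq\mathcal S_j,\qquad \|E_j\|\le\epsilon,\qquad j=1:N. \tag{2.1}
$$
The $E_j$ are otherwise arbitrary and may depend on $\Omega$. The exact computation is an $\epsilon$-run for every $\epsilon$. We denote by $P$ the orthogonal projector onto $\mathcal S_N$. A matrix $\widetilde A$ *reproduces* the run if
$$
\operatorname{range}\big((\widetilde A\widetilde A^T)^q\widetilde A\Omega\big)=\mathcal S_N .
$$

**Lemma 2.1.** *Let Algorithm 1.1 use conventional matrix multiplication and Householder QR factorization. Assume that $\Omega$ has full rank and $k^{1/2}\widetilde\gamma_{mk}\le1$. Then the computed $\widehat Q_j$ satisfy $\|\widehat Q_j-\widetilde Q_j\|_F\le k^{1/2}\widetilde\gamma_{mk}$, where the $\widetilde Q_j$ have orthonormal columns and their ranges form an $\epsilon$-run with*
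$$
\epsilon=k^{1/2}\widetilde\gamma_{mk}\,\kappa_2(\Omega)\|A\|_F. \tag{2.2}
$$

*Proof.* By [10, sect. 19.3] there is a $\widetilde Q_j$ with the stated distance from $\widehat Q_j$ and with $\|\widehat Y_j-\widetilde Q_j\widehat R_j\|_F\le\widetilde\gamma_{mk}\|\widehat Y_j\|_F$. By [10, sect. 3.5], $\|\widehat Y_j-A_j\widehat Q_{j-1}\|_F\le\widetilde\gamma_m\|A\|_F\|\widehat Q_{j-1}\|_F$. Put $\widetilde Q_0=\Omega$. Then $A_j\widetilde Q_{j-1}+F_j=\widetilde Q_j\widehat R_j$ with $\|F_j\|_F\le\widetilde\gamma_{mk}\|A\|_F\|\widetilde Q_{j-1}\|_F$. Take $E_j=F_j\widetilde Q_{j-1}^+$. ∎

Let $[V_1\ V_2]$ be the right singular vectors in any SVD of $A$, where $V_1$ belongs to the $k$ largest singular values. We assume that $V_1^T\Omega$ is nonsingular and fix a number $\tau$ with
$$
\tau\ge\max\big(\|V_2^T\Omega\,(V_1^T\Omega)^{-1}\|,\ n^{1/2}\big). \tag{2.3}
$$
We will use the direct rotation of Davis and Kahan [6] in the following form.

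**Lemma 2.2.** *For orthogonal projectors $P,P'$ of equal rank there is an orthogonal $W$ such that $WP'W^T=P$ and, for all $M$,*
$$
\|(W-I)M\|=\|(W^T-I)M\|\le\sqrt2\,\|(P-P')M\|.
$$

*Proof.* The space is an orthogonal sum of a subspace on which $P=P'$ and of planes in which the two ranges are lines at an angle $\theta\in(0,\pi/2]$. Let $W$ rotate each plane through its angle. On such a plane $W-I$ and $P-P'$ are isometries multiplied by $2\sin(\theta/2)$ and $\sin\theta$, respectively, and $2\sin(\theta/2)\le\sqrt2\sin\theta$. ∎

### 2.1. Reduction to a positive diagonal matrix

After orthogonal changes of basis, $A=J\Sigma_0$ with $J=[I_n;0]$ and $\Sigma_0$ diagonal, and $\mathcal S_0=\mathcal G(T_0)$ with $\|T_0\|\le\tau$. Put
$$
\Sigma=\Sigma_0+\epsilon I=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma=\sigma_k,\qquad \beta=4\epsilon .
$$

For odd $j$, (2.1) shows that $\mathcal S_j+\operatorname{range}(A+E_j)$ has dimension at most $k+(n-k)$. It therefore lies in an $n$-dimensional subspace, with projector $P_j$ say, and $\|(JJ^T-P_j)A\|=\|(I-P_j)E_j\|\le\epsilon$. Lemma 2.2 gives an orthonormal basis $J_j=W_jJ$ of this subspace with
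$$
\|J_j\Sigma-A\|\le(1+\sqrt2)\epsilon .
$$

Replace $\mathcal S_j$ by $J_j^T\mathcal S_j$ for odd $j$. The steps are then performed by the $n\times n$ matrices $J_j^T(A+E_j)$ for odd $j$ and $(A^T+E_j)J_{j-1}$ for even $j$. Each is within $(2+\sqrt2)\epsilon<\beta$ of $\Sigma$. We can make each nonsingular by adding an arbitrarily small multiple of an orthogonal matrix that maps $\mathcal S_{j-1}$ onto $\mathcal S_j$. Renaming the perturbations, we have the *reduced run*
$$
\mathcal S_j=(\Sigma+E_j)\mathcal S_{j-1},\qquad \|E_j\|\le\beta,\qquad \Sigma+E_j\ \text{nonsingular}. \tag{2.4}
$$

If $\widetilde\Sigma$ reproduces the reduced run then $J_N\widetilde\Sigma$ reproduces the original one, and
$$
\|J_N\widetilde\Sigma-A\|\le\|\widetilde\Sigma-\Sigma\|+3\epsilon. \tag{2.5}
$$
Also, the singular values of $PA$ and $(I-P)A$ are within $3\epsilon$ of those of $P\Sigma$ and $(I-P)\Sigma$ in the reduced run.

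We work with (2.4) from now on, and write
$$
\Sigma=\sigma I+D_+-D_-,\qquad D_+=(\Sigma-\sigma I)_+,\qquad D_-=(\sigma I-\Sigma)_+,\qquad \phi=5\tau^2\beta,
$$
where $x_+=\max(x,0)$. For $\rho>0$ and $p\ge1$ we will need the elementary inequalities
$$
(x-\rho)(\rho/x)^p\le\rho/p\quad(x\ge\rho),\qquad(\rho-x)(x/\rho)^p\le\rho/p\quad(0\le x\le\rho). \tag{2.6}
$$
The first part of the next lemma is a tangent estimate of the kind used in [9], [11].

**Lemma 2.3.** *Partition $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of order $r$, where $1\le r<n$. Let $\rho\in[\sigma_{r+1},\sigma_r]$, $D_1=\Sigma_1-\rho I$, and $D_2=\rho I-\Sigma_2$. Suppose that*

(i) *$\sigma_r-\sigma_{r+1}\ge3\tau\beta$, or* (ii) *$\sigma_r\ge10\tau N\beta$.*

*Then for any $T_0\in\mathbb R^{(n-r)\times r}$ with $\|T_0\|\le\tau$ there are $T_j$ with $\mathcal G(T_j)=(\Sigma+E_j)\mathcal G(T_{j-1})$ and $\|T_j\|\le2\tau$, $j=1:N$. Moreover $T_j=Z_j+X_j$, where*
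$$
Z_j=\Sigma_2^jT_0\Sigma_1^{-j},\qquad X_j=\sum_{i=1}^j\Sigma_2^{j-i}F_i\Sigma_1^{i-j-1},\qquad F_i=[-T_i\ \ I]\,E_i\,[I;T_{i-1}], \tag{2.7}
$$
*and*
$$
\|X_j\|\le\frac{N\phi}{\rho},\qquad \|X_ND_1\|_F,\ \|D_2X_N\|_F\le\tau\phi,\qquad \|Z_ND_1\|,\ \|D_2Z_N\|\le\frac{\tau\rho}N. \tag{2.8}
$$

*Proof.* Let $\|T_{j-1}\|\le t$ with $t\ge1$. For a unit vector $x$, the upper block of $(\Sigma+E_j)[I;T_{j-1}]x$ has norm at least $\sigma_r-\sqrt2t\beta$, and the lower block has norm at most $t(\sigma_{r+1}+\sqrt2\beta)$. So if $\sigma_r>\sqrt2t\beta$ then $T_j$ exists and
$$
\|T_j\|\le t\,\frac{\sigma_{r+1}+\sqrt2\beta}{\sigma_r-\sqrt2t\beta}.
$$
In case (i) the fraction is at most 1 for $t=\tau$. In case (ii) it is at most $(1+0.15/N)/(1-0.3/N)$ for $t\le2\tau$, and the $N$th power of this number is less than 2. Induction gives $\|T_j\|\le2\tau$, and hence $\|F_j\|\le(1+4\tau^2)\beta\le\phi$.

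The relation $[-T_j\ \ I](\Sigma+E_j)[I;T_{j-1}]=0$ reads $T_j\Sigma_1=\Sigma_2T_{j-1}+F_j$, which gives (2.7). Every term of $X_j$ has norm at most $\phi/\rho$. If $\sigma_b>\rho$, the column of $X_N$ that belongs to $\sigma_b$ has norm at most
$$
\phi\sum_{l\ge0}\rho^l\sigma_b^{-l-1}=\frac{\phi}{\sigma_b-\rho}.
$$
Likewise the row that belongs to $\sigma_a<\rho$ has norm at most $\phi/(\rho-\sigma_a)$. So the columns of $X_ND_1$ and the rows of $D_2X_N$ have norm at most $\phi$, and there are at most $n\le\tau^2$ of them. The bounds for $Z_N$ follow from (2.6). ∎

We now distinguish two cases, according to whether the accumulated error $N\beta$ is small compared with $\sigma$.

### 2.2. Small accumulated error

In this case we will absorb the errors into a congruence of $\Sigma^N$ and take an $N$th root. An additive perturbation bound for the root would involve $\sigma_1/\sigma_n$ to a power of order $N$. The next lemma avoids this by using the multiplicative structure. Its starting point, a Sylvester equation for the eigenvectors, is familiar from relative perturbation theory [12].

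**Lemma 2.4.** *If $\|G\|\le1/10$, the positive definite matrix $\widetilde\Sigma=\big((I+G)\Sigma^N(I+G)^T\big)^{1/N}$ satisfies*
$$
\|\widetilde\Sigma-\Sigma\|_F\le7\nu,\qquad \nu=\frac\sigma N\|G\|_F+\|GD_+\|_F+\|D_-G\|_F .
$$

*Proof.* For $x,y>0$ let $h(x,y)=\sum_{i=0}^{N-1}x^iy^{N-1-i}$, so that $h\ge N\min(x,y)^{N-1}$. Using $y^N=(y-x)h+x^N$ when $x<y$, we obtain
$$
\frac{y^N}{h(x,y)}\le\frac yN+(y-x)_+\le\frac\sigma N+2(y-\sigma)_++(\sigma-x)_+ . \tag{2.9}
$$

Let $\widetilde\Sigma=W\Lambda W^T$ be a spectral decomposition, $\Delta=\widetilde\Sigma-\Sigma$, and $(I+G)^{-T}=I+M$. From $\widetilde\Sigma^N(I+M)=(I+G)\Sigma^N$ we have
$$
\Lambda^NW^T-W^T\Sigma^N=W^TG\Sigma^N-\Lambda^NW^TM .
$$
Since $(W^T\Delta)_{ab}=(\lambda_a-\sigma_b)(W^T)_{ab}$, the $(a,b)$ entry on the left is $h(\lambda_a,\sigma_b)(W^T\Delta)_{ab}$. Divide by $h(\lambda_a,\sigma_b)$, apply (2.9) to both terms on the right, and take Frobenius norms. With $\widetilde D_\pm=(\pm(\widetilde\Sigma-\sigma I))_+$, this gives
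$$
\|\Delta\|_F\le\frac\sigma N\big(\|G\|_F+\|M\|_F\big)+2\|GD_+\|_F+\|\widetilde D_-G\|_F+2\|\widetilde D_+M\|_F+\|MD_-\|_F .
$$

Comparing the entries of $W^T(\widetilde D_\pm-D_\pm)$ with those of $W^T\Delta$ shows that $\|\widetilde D_\pm-D_\pm\|_F\le\|\Delta\|_F$. Also $M^T=-(I+G)^{-1}G=-G(I+G)^{-1}$. Hence $\|M\|\le1/9$, and $\|M\|_F$, $\|D_+M\|_F$, $\|MD_-\|_F$ are at most $10/9$ times $\|G\|_F$, $\|GD_+\|_F$, $\|D_-G\|_F$, respectively. Therefore
$$
\|\Delta\|_F\le\tfrac{38}9\nu+\big(\tfrac1{10}+\tfrac29\big)\|\Delta\|_F,
$$
and the result follows. ∎

The congruence we use is a block analogue of the product form of the BFGS update [2].

**Lemma 2.5.** *If $\sigma\ge200\tau^3N\beta$ then the reduced run is reproduced by a matrix $\widetilde\Sigma$ with $\|\widetilde\Sigma-\Sigma\|_F\le287\tau^4\beta$.*

*Proof.* Apply Lemma 2.3(ii) to $\mathcal S_0=\mathcal G(T_0)$ with $r=k$ and $\rho=\sigma$. Then $\|X_j\|\le1$, $D_+=\operatorname{diag}(D_1,0)$, and $D_-=\operatorname{diag}(0,D_2)$. Define
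$$
Y=[I;T_0],\qquad L=T_0^T\Sigma_2^NT_0,\qquad C=Y^T\Sigma^NY=\Sigma_1^N+L,
$$
$$
K=X_N\Sigma_1^NC^{-1},\qquad G=[0;K]\,Y^T .
$$
Then
$$
(I+G)\Sigma^NY=[I;Z_N]\Sigma_1^N+[0;K]C=[I;T_N]\Sigma_1^N .
$$
Since $\operatorname{range}(G^T)\subseteq\mathcal S_0$, the matrix $(I+G)^T$ maps $\mathcal S_0$ onto itself when it is nonsingular. So if $\|G\|\le1/10$, the symmetric matrix $\widetilde\Sigma$ of Lemma 2.4 satisfies $\widetilde\Sigma^N\mathcal S_0=\mathcal S_N$ and reproduces the run. It remains to bound $G$.

As $C\succeq L$ and $\|L\|\le\tau^2\sigma^N$, we have $\|LC^{-1/2}\|\le\tau\sigma^{N/2}$. Using $C^{-1}\preceq\Sigma_1^{-N}$ and (2.6) with $p=N/2$, we obtain
$$
\|LC^{-1}\|\le\tau,\qquad \|LC^{-1}D_1\|\le2\tau\sigma/N. \tag{2.10}
$$
In particular, $\Sigma_1^NC^{-1}=I-LC^{-1}$ has norm at most $2\tau$. It follows that
$$
[I;T_{i-1}]\Sigma_1^{i-1}C^{-1}=[I;X_{i-1}]\Sigma_1^{i-1}C^{-1}+[0;\Sigma_2^{i-1}T_0]C^{-1}
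$$
has norm at most $4\tau\sigma^{i-1-N}$. Since $\|[-T_i\ \ I]\|\le\sqrt5\tau$, (2.7) gives
$$
K=\sum_{i=1}^N\Sigma_2^{N-i}\big(F_i\Sigma_1^{i-1}C^{-1}\big),\qquad \|F_i\Sigma_1^{i-1}C^{-1}\|\le9\tau^2\beta\,\sigma^{i-1-N}.
$$
Hence $\|K\|\le9\tau^2N\beta/\sigma$, and the row argument of Lemma 2.3 gives $\|D_2K\|_F\le9\tau^3\beta$. By (2.8) and (2.10),
$$
\|KD_1\|_F\le\|X_ND_1\|_F+\|X_N\|_F\|LC^{-1}D_1\|\le\tau\phi+2\tau^2\phi\le15\tau^4\beta .
$$
Finally, $\|Y\|\le\sqrt2\tau$ and $Y^TD_+=[D_1\ \ 0]$. Thus $\|G\|\le13\tau^3N\beta/\sigma<1/10$ and $\nu\le(13+15+13)\tau^4\beta$. ∎

### 2.3. Large accumulated error

When $N\beta$ is comparable with $\sigma$, the exact and perturbed subspaces can be far apart. We show instead that $\mathcal S_N$ is a dominant subspace of a nearby matrix, and that a dominant subspace can be reached exactly from any start.

**Lemma 2.6.** *There is a positive semidefinite $H$ that commutes with $P$, has eigenvalues at least $\sigma$ on $\mathcal S_N$ and at most $\sigma$ on $\mathcal S_N^\perp$, and satisfies*
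$$
\|H-\Sigma\|\le4\eta,\qquad \eta=11\tau^4\beta+\tau\sigma/N .
$$

*Proof.* Take $H=\sigma I+PD_+P-(I-P)D_-(I-P)$. Its eigenvalues are as stated, because $D_+\succeq0$ and $0\preceq D_-\preceq\sigma I$. Also $\|H-\Sigma\|\le2\|(I-P)D_+\|+2\|D_-P\|$, so it suffices to bound these two norms by $\eta$. Call an index $i$ *separating* if $\sigma_i-\sigma_{i+1}\ge3\tau\beta$, and put $w=3n\tau\beta\le3\tau^3\beta$.

If there is no separating index below $k$ then $\|D_+\|\le w$. Otherwise let $r$ be the largest one and $\rho=\sigma_{r+1}\le\sigma+w$. Then $\|D_+-\operatorname{diag}(D_1,0)\|\le w$. The first $r$ columns of $[I;T_0]$ span a subspace of $\mathcal S_0$ that is the graph of a matrix of norm at most $\tau$. Applying Lemma 2.3(i) to this subspace gives $\mathcal G(T_N)\subseteq\mathcal S_N$, so $(I-P)[I;0]=-(I-P)[0;T_N]$. By (2.8),
$$
\|(I-P)D_+\|\le w+\|T_ND_1\|\le w+\tau\phi+\tau(\sigma+w)/N\le\eta .
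$$

If there is no separating index at or above $k$ then $\|D_-\|\le w$. Otherwise let $r$ now be the smallest one and $\rho=\sigma_r\in[\sigma-w,\sigma]$. Then $\|D_--\operatorname{diag}(0,D_2)\|\le w$. The space $\mathcal S_0+\operatorname{span}(e_{k+1},\dots,e_r)$ is again the graph of a matrix of norm at most $\tau$. Applying Lemma 2.3(i) to it gives $\mathcal S_N\subseteq\mathcal G(T_N)$. Hence $\|D_-P\|\le w+\|D_2T_N\|\le\eta$. ∎

**Lemma 2.7.** *With $H$ as in Lemma 2.6, the reduced run is reproduced by a matrix $\widetilde\Sigma$ with $\|\widetilde\Sigma-H\|\le12\sigma(\log N)/N$.*

*Proof.* Let $Q$, $Q_\perp$, and $Q_0$ be orthonormal bases of $\mathcal S_N$, $\mathcal S_N^\perp$, and $\mathcal S_0$. Write $O$ for an orthogonal polar factor of $Q^THQ_0$, and put
$$
B_1=Q^TH+(\sigma/N)OQ_0^T .
$$
Then $\sigma_{\min}(B_1Q_0)\ge\sigma/N$ and $\sigma_{\min}(B_1)\ge\sigma(1-1/N)$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(B_1^T)$. Since $Q_\perp^TH^2Q=0$ and $\|Q_\perp^TH\|\le\sigma$,
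$$
\|Q_\perp^TH\Pi\|\le\|Q_\perp^THB_1^T\|/\sigma_{\min}(B_1)\le\sigma/(N-1).
$$
We open a gap by setting
$$
B_2=N^{-2/N}Q_\perp^TH(I-\Pi),\qquad H'=QB_1+Q_\perp B_2 .
$$
Then $\|H'-H\|\le(2.5+2\log N)\sigma/N$.

Because $B_2B_1^T=0$, the range of $(H'H'^T)^qH'Q_0$ is that of $Q+Q_\perp T$, where
$$
T=(B_2B_2^T)^qB_2Q_0\,(B_1Q_0)^{-1}(B_1B_1^T)^{-q}.
$$
From $\|B_2\|^N\le\sigma^N/N^2$ and $(1-1/N)^{1-N}\le e$ we obtain $\|T\|\le e/N$ and $\|TB_1\|\le e\sigma/N$. Let $P'$ be the orthogonal projector onto this range. Then $(I-P')Q=-(I-P')Q_\perp T$ and $\|P'Q_\perp\|\le\|T\|$, so
$$
\|(P-P')H'\|\le\|TB_1\|+\|T\|\|B_2\|\le2e\sigma/N .
$$
With $W$ from Lemma 2.2, $\widetilde\Sigma=WH'$ reproduces the run, and $\|\widetilde\Sigma-H'\|\le2\sqrt2e\sigma/N$. Adding the two bounds and using $N\ge3$ completes the proof. ∎

The two cases together give our main result.

**Theorem 2.8.** *Let $A\in\mathbb R^{m\times n}$, $1\le k<n\le m$, and $q\ge1$, and let $\tau$ satisfy (2.3). Every $\epsilon$-run is reproduced by a matrix $A+\Delta A$ with*
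$$
\|\Delta A\|\le c\,\tau^3(\tau+\log\mu)\,\epsilon,\qquad \mu=\min\big(N,\ 3+\sigma_k(A)/\epsilon\big). \tag{2.11}
$$
*The term $\log\mu$ can be omitted if $\sigma_k(A)\ge800\tau^3N\epsilon$.*

*Proof.* By (2.5) it suffices to treat the reduced run. If $\sigma\ge200\tau^3N\beta$, Lemma 2.5 applies. Otherwise $\eta\le211\tau^4\beta$, and Lemmas 2.6 and 2.7 give
$$
\|\widetilde\Sigma-\Sigma\|\le c\tau^4\beta+12\sigma(\log N)/N .
$$
If $\mu=N$, use $\sigma/N<200\tau^3\beta$. If $\mu<N$, then $\sigma\le\mu\epsilon$ and $(\log N)/N\le(\log\mu)/\mu$, so the last term is at most $12\epsilon\log\mu$. ∎

The theorem places no restriction on $\epsilon$. In particular, it covers matrices whose numerical rank is less than $k$.

### 2.4. Singular values and approximation error

The perturbation $\Delta A$ depends on $\Omega$, so probabilistic error bounds for exact arithmetic cannot simply be applied to $A+\Delta A$. We compare the runs directly, and in this comparison the logarithm disappears.

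**Theorem 2.9.** *Under the assumptions of Theorem 2.8, let $P$ and $P'$ be the final projectors of two $\epsilon$-runs with the same $A$, $\Omega$, and $q$. Then for all $i$,*
$$
|\sigma_i(PA)-\sigma_i(P'A)|\le c\tau^4\epsilon,\qquad \big|\sigma_i((I-P)A)-\sigma_i((I-P')A)\big|\le c\tau^4\epsilon .
$$

*Proof.* Both runs reduce to runs (2.4) with the same $\Sigma$ and $\mathcal S_0$. It suffices to show that the singular values of $P\Sigma$ and $(I-P)\Sigma$ are within $c\tau^4\beta$ of numbers that do not depend on the $E_j$.

Suppose that $\sigma<200\tau^3N\beta$. The singular values of $PH$ are the $k$ largest eigenvalues of $H$, followed by zeros, and those of $(I-P)H$ are the remaining eigenvalues, followed by zeros. Lemma 2.6 and Weyl's inequality therefore give the claim, with the $\sigma_i$ and zero as reference values and $8\eta\le c\tau^4\beta$ as the bound.

Otherwise apply Lemma 2.3(ii) with $r=k$ and $\rho=\sigma$. Write $Z=Z_N$ and $X=X_N$, and let $P_*$ project onto $\mathcal G(Z)=\Sigma^N\mathcal S_0$. Then
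$$
(I-P)P_*=-(I-P)[0;X](I+Z^TZ)^{-1}[I\ \ Z^T].
$$
The same identity with the two graphs interchanged gives $\|P(I-P_*)\|\le\|X\|$. Also $\|(I-P_*)D_+\|\le\|ZD_1\|$. Now use
$$
P-P_*=P(I-P_*)-(I-P)P_*,\qquad (I+Z^TZ)^{-1}=I-(I+Z^TZ)^{-1}Z^TZ,
$$
together with (2.8), to obtain
$$
\|(P-P_*)D_+\|\le\|XD_1\|+2\|X\|\|ZD_1\|\le3\tau\phi .
$$
The orthogonal complements are the ranges of $[-Z^T;I]$ and $[-(Z+X)^T;I]$. The same argument applied to them gives $\|(P-P_*)D_-\|\le3\tau\phi$.

Take $W$ from Lemma 2.2 with $WP_*W^T=P$. Then
$$
\|W^T\Sigma W-\Sigma\|=\|(D_+-D_-)(W-I)-(W-I)(D_+-D_-)\|\le12\sqrt2\,\tau\phi .
$$
Since $W^TP\Sigma W=P_*(W^T\Sigma W)$, and likewise for $I-P$, the claim holds with the singular values of $P_*\Sigma$ and $(I-P_*)\Sigma$ as reference values. ∎

Now let $\Omega$ be Gaussian. Then $V_1^T\Omega$ and $V_2^T\Omega$ are independent Gaussian matrices. They satisfy $\Pr(\|(V_1^T\Omega)^{-1}\|\ge x)\le2.35k^{1/2}/x$ [13, Thm. 3.3] and $\mathbb E\|V_2^T\Omega\|\le(n-k)^{1/2}+k^{1/2}\le(2n)^{1/2}$ [8, Prop. 10.1]. Conditioning on $V_2^T\Omega$ shows that (2.3) holds for $\tau=4(nk)^{1/2}/\delta$ with probability at least $1-\delta$.

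For Algorithm 1.2 we assume, as in [5], that $Q$ is applied in factored form and that the small SVD is exact. By [5, eqs. (2.11), (2.12)], the product $\widehat A$ of the computed SVD factors then satisfies $\|\widehat A-PA\|_F\le k^{1/2}\widetilde\gamma_{mk}\|A\|_F$, which we may take to be at most the $\epsilon$ of (2.2). Since $\sigma_k(A)/\epsilon\le u^{-1}$, Theorems 2.8 and 2.9 give the following result.

**Corollary 2.10.** *Let $A\ne0$, let $\Omega$ be Gaussian, and put $\tau=4(nk)^{1/2}/\delta$ with $0<\delta<1$. Make the assumptions of Lemma 2.1 and the preceding paragraph, and define $\epsilon$ by (2.2). With probability at least $1-\delta$ the following hold for all $q\ge1$ simultaneously.*

(a) *The computed $\widehat Q$ is within $k^{1/2}\widetilde\gamma_{mk}$ of an orthonormal basis of the subspace that Algorithm 1.1 returns in exact arithmetic for $A+\Delta A$ and $\Omega$, where*
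$$
\|\Delta A\|\le c\tau^3\big(\tau+\log\min(N,3+u^{-1})\big)\epsilon .
$$

(b) *$\widehat A$ is within $\|\Delta A\|+\epsilon$, in the 2-norm, of the exact output of Algorithms 1.1 and 1.2 for $A+\Delta A$ and $\Omega$.*

(c) *If $Q$ is the exact output of Algorithm 1.1 for $A$ and $\Omega$, then*
$$
\big|\,\|A-\widehat A\|-\|(I-QQ^T)A\|\,\big|\le c\tau^4\epsilon .
$$
*The same holds in the Frobenius norm with an extra factor $n^{1/2}$.*

## 3. Lower bounds

We now examine the sharpness of Theorem 2.8 in the model (2.1). The obstruction is geometric. A succession of small errors can turn a vector through a right angle, whereas a power of a positive definite matrix cannot.

**Lemma 3.1.** *Let $J$ have orthonormal columns and let $\|Z-J\|\le b=(\log N)/(2N)$. Then $(Jx)^T(ZZ^T)^qZx>0$ for every unit vector $x$.*

*Proof.* Let $Z=WH$ be the polar decomposition. The eigenvalues of $H$ lie in $[1-b,1+b]$, so $\|W-J\|\le2b$. With $z=H^Nx$, the quantity in question is
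$$
(Jx)^TWz\ge x^Tz-2b\|z\| .
$$
We have $\|z\|^2\le(1+b)^Nx^Tz$ and $x^Tz\ge(1-b)^N$. Since $b<1/2$,
$$
\frac{x^Tz}{\|z\|}\ge\Big(\frac{1-b}{1+b}\Big)^{N/2}\ge e^{-1.1Nb}=N^{-0.55}>\frac{\log N}N=2b. \qquad\blacksquare
$$

The first example shows that the logarithm is needed for almost every test matrix, and at arbitrarily high precision.

**Theorem 3.2.** *Fix $2\le k<n\le m$, $q\ge1$, and an $\Omega$ whose leading $k\times k$ block is nonsingular. For all sufficiently small $\epsilon$, the matrix*
$$
A=J\Sigma,\qquad J=[I_n;0],\qquad \Sigma=\operatorname{diag}(I_{k-1},sI_{n-k+1}),\qquad s=2N\epsilon/\pi,
$$
*has an $\epsilon$-run with the following two properties.*

(a) *Every $A+\Delta A$ that reproduces the run has $\|\Delta A\|>\pi^{-1}\epsilon\log N$.*

(b) *The exact output $Q$ satisfies $\|(P-QQ^T)A\|\ge N\epsilon/2$.*

Here $\|A\|=1$, and $\tau$ can be chosen independently of $N$ and $\epsilon$.

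*Proof.* Let $\mathcal H=\operatorname{span}(e_1,\dots,e_{k-1})\subset\mathbb R^n$. Then $\mathcal S_0\cap\mathcal H^\perp$ is spanned by a unit vector $x$, and $\mathcal S_0$ has a basis consisting of $x$ and vectors $e_i+w_i$ with $i<k$ and $w_i\in\mathcal H^\perp$.

Choose a unit vector $y\in\mathcal H^\perp$ orthogonal to $x$, and let $R$ rotate $x$ towards $y$ through the angle $\pi/(2N)$. Then $R$ commutes with $\Sigma$ and $\|\Sigma R-\Sigma\|\le\epsilon$. Performing the steps alternately with $J\Sigma R$ and $\Sigma RJ^T$ gives an $\epsilon$-run. Its final subspace is spanned by $Jy$ and the vectors $J(e_i+s^NR^Nw_i)$. As $s\to0$ it tends to $J(\mathcal H+\operatorname{span}(y))$, which is orthogonal to $Jx$. The exact range contains $Jx$, so $\|(P-QQ^T)Ax\|=s(1-o(1))$. This proves (b).

Suppose that (a) fails along a sequence $s\to0$. Then there are reproducing matrices $\widetilde A$ with $\|\widetilde A-A\|\le bs$, where $b$ is as in Lemma 3.1. Let $\Pi_L$ and $\Pi_R$ project onto the orthogonal complements of the dominant $(k-1)$-dimensional left and right singular subspaces of $\widetilde A$. By the $\sin\theta$ theorem [6], they differ by $O(s)$ from the corresponding projectors $\Pi_L^0$ and $\Pi_R^0$ for $A$. Put
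$$
Z_s=s^{-1}\widetilde A\Pi_R=s^{-1}\Pi_L\widetilde A\Pi_R .
$$
We have $A=A'+sJ\Pi_R^0$, where $A'=J(I-\Pi_R^0)$, and
$$
\Pi_LA'\Pi_R=(\Pi_L-\Pi_L^0)A'(\Pi_R-\Pi_R^0)=O(s^2).
$$
Along a subsequence, therefore, $Z_s\to Z=(J+\Pi_L^0F)\Pi_R^0$ with $\|F\|\le b$.

By counting dimensions, $\mathcal S_0\cap\operatorname{range}(\Pi_R)$ contains a unit vector $x_s$. Any limit point of these vectors is $\pm x$. Moreover,
$$
(Z_sZ_s^T)^qZ_sx_s=s^{-N}(\widetilde A\widetilde A^T)^q\widetilde Ax_s\in\mathcal S_N .
$$
In the limit, $(ZZ^T)^qZx$ is orthogonal to $Jx$. This contradicts Lemma 3.1, applied to the restrictions of $Z$ and $J$ to $\mathcal H^\perp$. ∎

The second example shows that the coefficient of the logarithm must grow with $\tau$.

**Theorem 3.3.** *Let $\tau\ge2$, let $N\ge\tau^8$ be odd, and take $A=\operatorname{diag}(1,\tau^{-2/N})$ and $\Omega=[1;\tau]$. There are an $\epsilon>0$ and an $\epsilon$-run such that every $A+\Delta A$ reproducing the run has*
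$$
\|\Delta A\|\ge\frac{\tau\log N}{24\log\tau}\,\epsilon .
$$

*Proof.* Put $\rho=\tau^{-2/N}$, so that $1-\rho\le2(\log\tau)/N$. Take $E_j=-\epsilon e_2e_1^T$ for all $j$, with
$$
\epsilon=\frac{2(1-\rho)}{\tau(1-\tau^{-2})}\le\frac{6\log\tau}{\tau N}.
$$
Then $\mathcal S_j=\mathcal G(t_j)$, where $t_0=\tau$ and $t_j=\rho t_{j-1}-\epsilon$. Hence $t_N=-1/\tau$, so $\mathcal S_N$ is orthogonal to $\mathcal S_0$. Lemma 3.1 with $J=I$ gives $\|A+\Delta A-I\|>(\log N)/(2N)$. Since $\|A-I\|\le(\log N)/(4N)$, we conclude that $\|\Delta A\|>(\log N)/(4N)$. ∎

## 4. Concluding remarks

For any test matrix satisfying (2.3), the $N$ backward errors committed by the power iteration can be merged into one, whatever the singular values of $A$. Table 4.1 summarizes how the effect of these errors depends on $N$.

**Table 4.1.** *Worst-case growth with $N$ over all $A$ and all $\epsilon$-runs, in units of $\epsilon$, for fixed dimensions with $k\ge2$ and fixed $\tau$.*

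| Quantity | Growth | Theorem |
|---|---|---|
| Forward error in $QQ^TA$ | at least of order $N$ | 3.2(b) |
| Backward error, same $\Omega$ | exactly of order $\log N$ | 2.8, 3.2(a) |
| Change in the singular values of $QQ^TA$ and $(I-QQ^T)A$ | bounded | 2.9 |

Two runs from the same $\Omega$ in different precisions can thus return noticeably different approximations. Their approximation errors still agree to within $c\tau^4\epsilon$, with $\epsilon$ set by the lower precision, however long the iteration continues.

The results have limitations. The powers of $\tau$ are probably pessimistic: the worst-case coefficient of $\log N$ lies between orders $\tau/\log\tau$ and $\tau^3$, and we have not closed this gap. For this reason the bounds establish stability but are too large to guide the choice of precision in practice. The lower bounds use errors constrained only in norm, and we have not shown that IEEE rounding attains them. Finally, we treat only the fixed-rank problem. It remains open whether the blocked algorithm with deflation [5, Alg. 3.1] is backward stable in the same sense.
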